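# MATRIX: A Strictly More Expressive Hierarchy for Zero-shot Transfer in Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully inductive models predict missing facts in knowledge graphs whose entities and relations were never seen in training. TRIX and MOTIF are two extensions of ULTRA designed to distinguish more triplets in this setting. We introduce MATRIX, a deterministic two-parameter hierarchy that goes strictly beyond both. Its first level is strictly more expressive than TRIX and takes linear time per layer, whereas TRIX can take quadratic time. Level $(k,w)$ is strictly more expressive than a MOTIF model **if and only if** every motif has at most $k$ relations and a core of treewidth at most $w$. For tree motifs, the resulting cost has the optimal exponent among tuple-based message passing models. We also determine exactly which motif models TRIX subsumes. This extends the TRIX expressiveness theorem to the largest possible class of motifs, and shows that it fails for ULTRA's unweighted relation graph. A variant of MATRIX with the cost of TRIX is strictly more expressive than TRIX, ULTRA and InGram together.

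## 1 Introduction

A fully inductive model must complete a knowledge graph (KG) from a new domain using structure alone. It should therefore be double-equivariant, that is, unaffected by renaming entities and relations [4]. Such models are compared by the non-isomorphic triplets they can distinguish. The main theorem of Zhang et al. [1] states that TRIX is strictly more expressive than ULTRA [2] and InGram [3]. Huang et al. [5] strengthen ULTRA in another direction: their MOTIF framework replaces pairs of relations by larger patterns.

These results leave three questions open: (1) which relation-graph models TRIX actually subsumes; (2) what a model needs in order to subsume both TRIX and a given set of motifs; and (3) how much that has to cost.

**Our approach.** TRIX stores one embedding per entity and one per relation. We store embeddings on small sets of entities and relations, called *cells*, and pass messages between a cell and its subsets. Using only the subsets of single facts already gives a model that is stronger and asymptotically cheaper than TRIX. Allowing $k$ relations and $w+1$ entities gives MATRIX$(k,w)$ (Multi-Arity TRIX). Our lower bounds show that neither parameter can compensate for the other.

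**Contributions.** (1) We give a linear-time model that is strictly more expressive than TRIX, and a model with the cost of TRIX that is strictly more expressive than TRIX, ULTRA and InGram. (2) For every finite motif set, we determine exactly which levels of the hierarchy subsume it. (3) We determine exactly which motif models TRIX subsumes, with and without multiplicities. (4) We prove matching lower bounds on the number of cells for tree motifs.

## 2 Related Work

**Fully Inductive Models over KGs.** InGram [3] and ULTRA [2] first embed relations and then embed entities. TRIX [1] alternates the two steps. MOTIF [5] generalizes the first step to arbitrary motifs and uses relation-preserving cores to show when a new motif adds power. That paper also compares MOTIF with TRIX through examples. Ultra$^+$ [6] uses injective matches of graphlets. Pradel [8] runs standard GNNs on a graph with one node per fact and studies transfer empirically. Flock [7] is universal on graphs of bounded size, but it is randomized and equivariant only in distribution. Our models are deterministic and exactly equivariant.

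**Weisfeiler–Leman Tests and Homomorphism Counts.** Our updates are Weisfeiler–Leman (WL) refinements, arranged as in simplicial networks [11]. The first level is in essence the relational color refinement of Scheidt and Schweikardt [9], applied to the ternary relation of facts. They characterize it by homomorphism counts from acyclic structures; see [10] for higher orders. Our upper bounds use the standard connection between refinement and tree decompositions [12, 13].

Our lower bounds use graph covers [20] and the Cai–Fürer–Immerman construction [14], as developed for homomorphism counts in [15, 16]. The closest technical precedent is due to Göbel, Goldberg and Roth [17], who determine the WL dimension of conjunctive queries on graphs. We borrow their idea of applying the parity construction to copies of a query glued along its free variables. Their invariant is a single dimension. Our results separate relation indices from entity indices, cover sparse sets of tuples, and compare models on triplets.

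## 3 Preliminaries

A KG is $G=(V,E,R)$, with finite disjoint sets $V$ of entities and $R$ of relations, and *facts* $E\subseteq V\times R\times V$. Its *elements* are the members of $V\cup R$, and $|G|=|V|+|R|+|E|$. A *triplet* is any member of $V\times R\times V$. A *homomorphism* maps entities to entities, relations to relations and facts to facts.

Let $E_r$ be the set of facts with relation $r$. Let $d_{\rm out}(v,r)$ and $d_{\rm in}(v,r)$ count those with head $v$ and with tail $v$. Let $\alpha$ be the largest number of relations incident with one entity.

**Expressiveness.** A model is a family of networks of all depths, widths and weights. It *distinguishes* two triplets, possibly from different KGs, if one of its networks embeds them differently. We write $A\succeq B$, and say that $A$ *subsumes* $B$, if $A$ distinguishes every pair that $B$ does. We write $A\succ B$ if also $B\not\succeq A$. Each of our counterexamples uses one KG and one query.

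As usual, a layer may be any function of the multisets it receives. On two fixed inputs, sum aggregation and sufficiently wide MLPs realize any such function [19]. This includes DistMult messages: after a layer that re-encodes the states, the entrywise product of $e_i\otimes\mathbf 1$ and $\mathbf 1\otimes e_j$ is the one-hot code of $(i,j)$.

**TRIX.** For a query $(h,q,?)$, the initial states are $X(v)=1[v=h]$ and $Z(r)=1[r=q]$. An *entity layer* computes

$$X'(v)=\mathrm{UP}\Big(X(v),\,Z(q),\,\{\!\{(Z(r),X(u)):(u,r,v)\in E\}\!\},\,\{\!\{(Z(r),X(u)):(v,r,u)\in E\}\!\}\Big).\tag{1}$$

The argument $Z(q)$ allows $h$ to be labeled with the query embedding, as in the proofs of [1]. We read facts in both directions, and treat a KG augmented with inverse relations as just another input.

TRIX alternates entity layers with relation layers. For each pair of roles $\sigma,\sigma'\in\{\mathrm{out},\mathrm{in}\}$, a relation $r$ receives $(X(v),Z(r'))$ with multiplicity

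$$d_\sigma(v,r)\,d_{\sigma'}(v,r').\tag{2}$$

The triplet $(h,q,t)$ is embedded as $(X(h),Z(q),X(t))$. One could instead treat a nonzero entry (2) as a single edge, with or without its value as a feature. Only Theorem 2 depends on which reading is used.

**Two-stage models.** A two-stage model computes $Z(r)$ as an isomorphism-invariant function of $(G,q,r)$ and then applies entity layers.

A *motif* is a KG $P$ with relations $a_1,\dots,a_m$, $m\ge1$, each occurring in a fact, whose *entity graph* is connected. The entity graph is the simple graph joining distinct entities that share a fact. We call $m$ the *arity* of $P$. The *treewidth* of $P$ is that of its entity graph. For $\bar r\in R^m$, let $\hom_P(\bar r)$ count the homomorphisms $P\to G$ with $a_j\mapsto r_j$ for all $j$.

Let $\mathcal F$ be a finite set of motifs. In a motif layer, for each $P\in\mathcal F$ and each position $j$, a relation $r$ receives $(Z(r_1),\dots,Z(r_m))$ from every $\bar r$ with $r_j=r$, with multiplicity $\omega_P(\bar r)$. There are two choices:

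- $\omega_P=\min(1,\hom_P)$ gives the two-stage model $\mathrm{MOTIF}(\mathcal F)$ of [5].
- $\omega_P=\hom_P$ gives its counting version, $\#\mathrm{MOTIF}(\mathcal F)$.

A *rainbow star* is a motif in which each fact joins a common center, in either direction, to its own leaf by its own relation. Let $\mathcal F_2$ be the rainbow stars with two facts. ULTRA keeps only the support of its relation graph, so it corresponds to $\mathrm{MOTIF}(\mathcal F_2)$ [5, 6]. In [1], the relation graphs of ULTRA and InGram are instead treated as weighted by counts, which corresponds to $\#\mathrm{MOTIF}(\mathcal F)$ with $\mathcal F\subseteq\mathcal F_2$.

We allow InGram's relation messages to read the affinity $\sum_\sigma\sum_v d_\sigma(v,r)d_\sigma(v,r')/d_\sigma(v)^2$ and its rank among the nonzero affinities. Here $d_\sigma(v)=\sum_r d_\sigma(v,r)$, and terms with $d_\sigma(v)=0$ are omitted. As in [5], its random initial features are replaced by invariant ones.

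The *core* of $P$ is an image with the fewest facts among the endomorphisms of $P$ that fix every relation. It is a motif, unique up to isomorphism, with the same arity and the same function $\min(1,\hom_P)$. By minimality, every endomorphism of a core that fixes its relations is an automorphism.

## 4 MATRIX Framework

We first choose the sets that carry embeddings, then define the updates, and then analyze expressiveness and cost.

### 4.1 Cells

A *template* $(T,B)$ is a KG $T$ with a set $B$ of *visible* elements. A *rule* $\mathcal C$ is a finite set of templates. A *cell* of $G$ is any subset of $f(B)$, where $(T,B)\in\mathcal C$ and $f:T\to G$ is a homomorphism. Thus subsets of cells are cells, and homomorphisms map cells to cells.

Every rule contains three fully visible basic templates: one entity, one relation, and one fact between two distinct entities. We use the following additions.

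- $\mathcal C_{k,1}$ adds one such fact together with $k-1$ isolated relations, all visible.
- $\mathcal C_{k,w}$, for $w\ge2$, adds $k$ relations and $w+1$ entities with no facts, all visible.
- The *wedge rule* adds the motifs of $\mathcal F_2$, with the center and both relations visible.

A *$\mathcal C$-decomposition* of a motif $P$ is a tree whose nodes carry cells of $P$, called bags. Every fact must lie in a bag, and the bags containing any given element must form a subtree. We call $P$ *acyclic* if it has a $\mathcal C_{1,1}$-decomposition. This is the usual acyclicity of its hypergraph of facts [21].

### 4.2 Iterative Tuple Embedding Updates

Let $p$ be the largest size of a visible set in $\mathcal C$. A *tuple* is a sequence of at most $p$ elements, possibly empty and possibly with repetitions, whose entries form a cell.

The initial state of a tuple $\tau$ is its *atomic type*. This records its length, which entries are entities, which are equal, which form facts, and which equal $h$ or $q$. Writing $\tau^{-j}$ for $\tau$ with entry $j$ deleted, a layer computes

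$$S'(\tau)=\mathrm{UP}\Big(S(\tau),\ \big(S(\tau^{-j})\big)_j,\ \{\!\{S(\tau x):\tau x\text{ is a tuple}\}\!\}\Big).\tag{3}$$

The embedding of $(h,q,t)$ is the final state of $(t)$. For relation prediction we mark $h$ and $t$ instead, and read the states of all relations after one forward pass.

We call this the *cell model* of $\mathcal C$. It uses no identifiers, so it is double-equivariant. MATRIX$(k,w)$ is the cell model of $\mathcal C_{k,w}$, and MATRIX$_\wedge$ is that of the wedge rule.

### 4.3 MATRIX Properties

All proofs are in the appendices. We start with what cell models can simulate.

**Lemma 1 (Cell models are at least as powerful).** *Let $M$ be the cell model of a rule $\mathcal C$.*

- *(a) $M\succeq\mathrm{TRIX}$.*
- *(b) If every motif in $\mathcal F$ has a $\mathcal C$-decomposition, then $M\succeq\#\mathrm{MOTIF}(\mathcal F)$.*
- *(c) If the core of every motif in $\mathcal F$ has a $\mathcal C$-decomposition with all its relations in one bag, then $M\succeq\mathrm{MOTIF}(\mathcal F)$.*

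The proof counts homomorphisms along a decomposition. Strictness comes from three small graphs.

**Lemma 2 (Separating triplets).** *There are pairs of triplets distinguished*

- *(a) by every cell model, but neither by TRIX nor by any two-stage model;*
- *(b) by TRIX, but by no two-stage model;*
- *(c) by ULTRA, but not by TRIX.*

Parts (a) and (b) hold even if the first stage computes a complete invariant of $(G,q,r)$. The next lemma supplies the matching limitations.

**Lemma 3 (Limits of cell models).** *Let $P\in\mathcal F$ have arity $m$.*

- *(a) If every template of $\mathcal C$ has fewer than $m$ visible relations, its cell model does not subsume $\mathrm{MOTIF}(\mathcal F)$.*
- *(b) If the core of $P$ has treewidth greater than $w$, then $\mathrm{MATRIX}(k,w)\not\succeq\mathrm{MOTIF}(\mathcal F)$ for every $k$.*
- *(c) If $P$ is not acyclic, then $\mathrm{MATRIX}(1,1)\not\succeq\#\mathrm{MOTIF}(\mathcal F)$.*

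Part (a) places no restriction on the number of entities or hidden relations in a template. Combining the lemmas gives our main result.

**Theorem 1 (MATRIX is more expressive than TRIX, ULTRA, InGram and MOTIF).** *Let $k,w,k',w'\ge1$.*

1. *$\mathrm{MATRIX}(k,w)\succ\mathrm{TRIX}$, already for $k=w=1$.*
2. *$\mathrm{MATRIX}_\wedge$ subsumes TRIX, InGram, and ULTRA with or without counts. It also distinguishes a pair that none of them distinguishes.*
3. *$\mathrm{MATRIX}(k,w)\succ\mathrm{MOTIF}(\mathcal F)$ if and only if every motif in $\mathcal F$ has arity at most $k$ and a core of treewidth at most $w$. Otherwise the two models are incomparable.*
4. *$\mathrm{MATRIX}(k,w)\succeq\mathrm{MATRIX}(k',w')$ if and only if $k\ge k'$ and $w\ge w'$.*

For example, the least level that subsumes ULTRA is $(2,1)$. For the three-edge path motifs used in [5] it is $(3,1)$. We can also locate TRIX exactly.

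**Theorem 2 (The exact reach of TRIX).**

1. *$\mathrm{TRIX}\succ\#\mathrm{MOTIF}(\mathcal F)$ if and only if every motif in $\mathcal F$ is a rainbow star.*
2. *$\mathrm{TRIX}\succ\mathrm{MOTIF}(\mathcal F)$ if and only if the core of every motif in $\mathcal F$ is a single fact that is not a loop.*
3. *By comparison, $\mathrm{MATRIX}(1,1)\succ\#\mathrm{MOTIF}(\mathcal F)$ if and only if every motif in $\mathcal F$ is acyclic.*

*Whenever a condition fails, the two models are incomparable.*

With count-weighted relation graphs, the theorem of [1] is the case $\mathcal F\subseteq\mathcal F_2$ of part 1. For unweighted ULTRA, that theorem is false by Lemma 2(c). The simulation in [1] sets all entity states to one, which produces a message for every shared entity. ULTRA sends one message per neighboring relation, and TRIX cannot remove the duplicates. Theorem 1(2) supplies a model with the intended guarantee.

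**Time Complexity.** Each tuple has at most $p$ deletions, and every message in (3) runs along a deletion. For a fixed rule and width, a layer therefore takes time proportional to the number of cells. For our rules, the cells can be listed by direct enumeration and hashing within the same bounds.

| Model | Time per layer |
|---|---|
| TRIX and MATRIX$_\wedge$ | $O(\lvert G\rvert+\lvert V\rvert\alpha^2)$ |
| MATRIX$(1,1)$ | $O(\lvert G\rvert)$ |
| MATRIX$(k,1)$ | $O(\lvert G\rvert+\lvert R\rvert^{k-1}\lvert E\rvert)$ |
| MATRIX$(k,w)$, $w\ge2$ | $O(\lvert R\rvert^k\lvert V\rvert^{w+1})$ |

On a rainbow star, TRIX has $\Theta(|G|^2)$ nonzero entries (2), so the saving at the first level can be a factor of order $|G|$. The worst-case exponents at $w=1$ cannot be improved by another rule.

**Theorem 3 (Optimal cost).**

1. *If $P$ has arity $m$, every cell model that subsumes $\mathrm{MOTIF}(\{P\})$ has $\Omega(|G|^m)$ cells on arbitrarily large graphs $G$. If the core of $P$ has treewidth at most one, $\mathrm{MATRIX}(m,1)$ attains this exponent.*
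2. *$\mathrm{MATRIX}(1,1)$ is the only cell model with $O(|G|)$ cells.*

Among cell models, then, TRIX can be surpassed at linear cost, while ULTRA cannot be subsumed at subquadratic cost.

## 5 Conclusion

We introduced a hierarchy of double-equivariant models whose linear-time first level is strictly more expressive than TRIX. We found the exact level needed for every MOTIF model and the exact class of motif models that TRIX subsumes. These results concern distinguishing power; we ran no experiments and make no claim about trained accuracy. The cost lower bounds apply to cell models, not to arbitrary algorithms. For counting motifs above the first level, Lemma 1(b) gives only a sufficient condition.

## A Expressive Power

### A.1 Simulation: proof of Lemma 1

Fix a rule and two inputs, each a KG with a query. Two tuples from these inputs are in the same *class* if every network gives them the same state. We identify an element with its tuple of length one.

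With injective updates, the partition by states is refined at each layer until it stabilizes, and it then equals the partition into classes. Hence tuples in one class have the same atomic type, their $j$-th deletions lie in one class, and they have equally many extensions in each class.

Iterating, the class of $\tau$ determines the classes of its subsequences and the number of tuples in each class that begin with $\tau$. In particular it determines the class of the empty tuple, and hence the classes of $h$ and $q$.

**Lemma 4 (Counting).** *Let $P$ have a $\mathcal C$-decomposition, and let $\bar x$ list distinct elements of one bag. Assign a set of allowed classes to each element of $P$. The number of homomorphisms from $P$ that respect these sets and send $\bar x$ to a tuple $\tau$ depends only on the class of $\tau$. No homomorphism sends $\bar x$ to a sequence that is not a tuple.*

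*Proof.* Homomorphisms map bags to cells, which proves the last statement.

Attach a root bag $\bar x$. Insert subsets of bags and contract equal neighbors until adjacent bags differ in exactly one element. Order each child's bag by deleting from, or appending to, its parent's order.

For a node $b$ and a tuple $\tau$ of the same length as its bag, consider maps defined on the union of the bags at or below $b$. Let $n_b(\tau)$ count those that send the bag of $b$ to $\tau$, respect sorts and allowed classes, send each of these bags to a cell, and preserve the facts inside each of them.

If $\tau$ violates a condition in the bag of $b$, then $n_b(\tau)=0$, and the class of $\tau$ determines whether this happens. Otherwise, by the subtree property, $n_b(\tau)$ is a product over the children $c$ of $b$. A child that deletes position $j$ contributes $n_c(\tau^{-j})$. A child that appends an element contributes $\sum_x n_c(\tau x)$, summed over tuples $\tau x$. By induction each factor depends only on the class of $\tau$. The value at the root is the required count. ∎

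*Proof of Lemma 1.* We show, layer by layer, that the states of each simulated model are functions of classes. This holds initially. Lemma 4 for a single fact shows that the class of $v$ determines its numbers of incoming and outgoing facts with given classes of relation and neighbor. So entity layers preserve the property. It remains to treat relation layers.

(a) By Lemma 4, the class of $(v,r)$, and likewise that of $(r,v)$, determines both numbers $d_\sigma(v,r)$. Hence the class of $v$ determines the multiset of triples (class of $r'$, $d_{\rm out}(v,r')$, $d_{\rm in}(v,r')$) over its incident relations. The class of $r$ determines the analogous multiset over its incident entities. Together, they show that the class of $r$ determines the multiset of

$$\big(\sigma,\ \sigma',\ \text{class of }v,\ \text{class of }r',\ d_\sigma(v,r)d_{\sigma'}(v,r')\big)$$

over all nonzero entries (2). This determines the TRIX update under each reading.

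(b) Apply Lemma 4 with $\bar x=(a_j)$, prescribing the class of every other relation.

(c) Replace $P$ by its core and let $\bar x$ list all its relations, with $a_j$ first. Every $\bar r$ with $\hom_P(\bar r)>0$, reordered in this way, is a tuple. By Lemma 4 the class of a tuple determines whether this count is positive. It also determines the classes of the entries. Finally, the class of $r$ determines how many tuples of each class begin with $r$. ∎

### A.2 Separating examples: proof of Lemma 2

Call facts $(z,r,t)$ and $(z',r',t')$ *probes* if their four entities are distinct, differ from $h$, and occur in no other fact. We use two observations, for $r,r'\ne q$.

**(O1)** If an automorphism of $G$ fixes $q$ and sends $r$ to $r'$, no two-stage model distinguishes $(h,q,t)$ from $(h,q,t')$. Indeed $Z(r)=Z(r')$, so (1) maintains $X(z)=X(z')$ and $X(t)=X(t')$.

**(O2)** If $d_\sigma(v,r)=d_\sigma(v,r')$ for both roles and every $v$ outside the probes, TRIX does not distinguish these triplets. Indeed $r$ and $r'$ receive identical messages through every such $v$. Each layer therefore maintains $Z(r)=Z(r')$, $X(z)=X(z')$ and $X(t)=X(t')$.

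*Proof of (a).* Start with

$$(x_1,r,y_1),\quad(x_2,r,y_2),\quad(x_1,r',y_2),\quad(x_2,r',y_1),\tag{4}$$

and add $(h,q,x_1)$ and $(h,q,y_1)$. Add a copy of these six facts on five new entities, with $r$ and $r'$ interchanged. Add probes for $r$ and $r'$.

Exchanging the two copies, the two probes, and $r$ with $r'$ is an automorphism, so (O1) applies. So does (O2). In a cell model, the class of an entity determines whether it is a successor of $h$. By Lemma 4, the class of a relation determines whether it has a fact between two successors of $h$. This holds for $r$ and fails for $r'$. Hence $t$ and $t'$ lie in different classes.

*Proof of (b).* Take $(h,r,x)$, $(h',r',x')$, $(y,q,y')$ and probes for $r$ and $r'$. Then (O1) applies. In TRIX, $r$ receives a message through the marked entity $h$ and $r'$ does not. One more entity layer separates $t$ from $t'$.

*Proof of (c).* Take five hubs, each the tail of a $q$-fact from $h$. Assign them the pairs of relations

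$$\{a_1,a_2\},\quad\{a_1,a_2\},\quad\{b_1,b_2\},\quad\{b_2,b_3\},\quad\{b_3,b_1\}.$$

For each relation in its pair, give the hub one outgoing fact to a new leaf.

Each hub has one incoming $q$-fact and two outgoing facts with distinct non-query relations. Each non-query relation has two facts, at distinct hubs. By induction, TRIX gives one state to all hubs, one to all leaves, and one to all five non-query relations.

However, $a_1$ shares a head with two relations, counting itself, while $b_1$ shares a head with three. ULTRA computes these degrees by sum aggregation, and so separates a leaf of $a_1$ from a leaf of $b_1$.

The example survives the addition of inverse relations. The five non-query inverses share one TRIX state, and the two degrees become three and four. ∎

### A.3 Tools for lower bounds

For a motif $P$ and either choice of $\omega_P$, put

$$W(G)=\sum_{\bar r}\omega_P(\bar r)\,|E_{r_1}|.$$

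Let $H(G_0,G_1)$ be the union of $G_0$, $G_1$ and a fact $(h,q,h')$, where the three parts share no entities or relations. Its query is always $(h,q,?)$.

**Lemma 5 (From counts to triplets).** *Suppose $W(G_0)\ne W(G_1)$. Suppose also that there is a bijection $t\mapsto t'$ from the entities of $G_0$ to those of $G_1$ such that a model $M$ never distinguishes $(h,q,t)$ from $(h,q,t')$ in $H(G_0,G_1)$. Then $M$ does not subsume any motif model that uses $P$ with multiplicities $\omega_P$.*

*Proof.* One motif layer computes $n(r)=\sum_{\bar r:r_1=r}\omega_P(\bar r)$. One entity layer then computes $\varphi(t)=\sum_{(u,r,t)\in E}n(r)$. Since $P$ is connected, each homomorphism stays in one part, so the sum of $\varphi$ over $G_i$ is $W(G_i)$. Hence $\varphi(t)\ne\varphi(t')$ for some matched pair. ∎

**Parity graphs.** For a KG $Q$, let $\Gamma$ be the simple graph on its elements that joins two elements when they share a fact. Assume $Q$ has a fact and $\Gamma$ is connected. Let $\delta(x)$ be the set of edges of $\Gamma$ at $x$. Fix an entity $x_0$, let $c_0=0$, and let $c_1=1_{x_0}$ be its indicator function. All bits are in $\mathbb F_2$.

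The elements of $G_i$ *over* $x$ are the pairs $(x,s)$ with $s\in\mathbb F_2^{\delta(x)}$ and $\sum_e s_e=c_i(x)$. A triple over a fact of $Q$ is a fact of $G_i$ if any two of its three vectors agree on their common coordinates.

For a set $A$ of relations of $Q$, obtain $G_i^A$ by deleting the relations that are not over $A$, together with their facts. Put $H^A=H(G_0^A,G_1^A)$. The projection $\pi(x,s)=x$ extends to a homomorphism $H^A\to Q$ by sending $(h,q,h')$ to any fact.

An *escape* for $\mathcal C$ in $Q$ assigns to each cell $Y$ of $Q$ the vertex set $\beta(Y)$ of a component of $\Gamma-Y$, such that:

- **(E1)** If $Y\subseteq Y'$, then $\beta(Y')\subseteq\beta(Y)$.
- **(E2)** If $(T,B)\in\mathcal C$, $f:T\to Q$ is a homomorphism and $Y\subseteq f(B)$, then $\beta(Y)\not\subseteq f(T)$.

For fully visible templates, (E2) follows from (E1) by taking $Y'=f(T)$.

**Lemma 6 (Indistinguishability).** *Suppose $\mathcal C$ has an escape in $Q$.*

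- *(a) For all $A$ and $x$, there is a bijection between the elements over $x$ in $G_0^A$ and in $G_1^A$ such that matched elements have the same class in $H^A$.*
- *(b) If $a$ is a relation and $\Gamma-a$ is connected, all relations over $a$ in $G_0$ and $G_1$ have the same number $D_a>0$ of facts.*

*Proof.* (a) For $\varepsilon\in\mathbb F_2^{E(\Gamma)}$, let $\partial\varepsilon(x)=\sum_{e\in\delta(x)}\varepsilon_e$. Call $(\varepsilon,z)$ a *shift* if $\partial\varepsilon=c_1+1_z$. A path from $x_0$ to $z$ gives a shift for every $z$.

On elements not over $z$, let $\theta_\varepsilon$ send $(x,s)\in G_i^A$ to $(x,s+\varepsilon|_{\delta(x)})\in G_{1-i}^A$ and fix $h,q,h'$. This is an involution of those elements. It commutes with $\pi$ and preserves the facts among them.

If $z$ and $z'$ lie in one component of $\Gamma-Y$, add to $\varepsilon$ a path between them in that component. The result is a shift $(\varepsilon',z')$ with $\theta_{\varepsilon'}=\theta_\varepsilon$ over $Y$. We call this *moving* the shift to $z'$.

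For sequences of length at most $p$, write $\tau\sim\tau'$ if the set $Y=\pi(\tau)$ is a cell of $Q$ and $\tau'=\theta_\varepsilon(\tau)$ for a shift with $z\in\beta(Y)$. This relation is symmetric, and related sequences have the same atomic type. It has three further properties.

*It preserves being a tuple.* Suppose the entries of $\tau$ lie in $f(B)$, for a template $(T,B)$ and a homomorphism $f:T\to H^A$. By (E2), we can move the shift to some $z'\in\beta(Y)\setminus\pi f(T)$. Then $\theta_{\varepsilon'}f$ is a homomorphism showing that $\tau'$ is a tuple.

*It preserves deletions.* By (E1), the same shift shows $\tau^{-j}\sim\tau'^{-j}$.

*It matches extensions.* Let $|\tau|<p$ and let $x$ be an element of $Q$. If $Y\cup\{x\}$ is not a cell, no extension of $\tau$ or $\tau'$ by an element over $x$ is a tuple. Otherwise move the shift into $\beta(Y\cup\{x\})\subseteq\beta(Y)$. The resulting map $\theta$ permutes the elements $\xi$ over $x$, and $\tau\xi\sim\tau'\theta(\xi)$.

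By induction on (3), related tuples have equal states at every layer. The empty tuple is related to itself. Matching its extensions proves (a), because singletons are cells and $\theta$ exchanges the two sides.

(b) Let $(a,s)$ and $(a,s')$ lie in $G_i$. The vector $s+s'$ has even weight. Pair the edges in its support, close each pair to a cycle through $\Gamma-a$, and let $\varepsilon$ be the sum of these cycles. Then $\partial\varepsilon=0$, so adding $\varepsilon$ is an automorphism of $G_i$. It sends $(a,s)$ to $(a,s')$.

Thus $|E_r|$ is constant over $a$ within each $G_i$. The two constants agree by (a) and Lemma 4. They are positive because the zero vectors form a copy of $Q$ in $G_0$. ∎

### A.4 Proof of Lemma 3

*Parts (a) and (b).* Replace $P$ by its core. Let $Q$ consist of $\ell$ copies of $P$ that share their relations and have disjoint entities. Let $\gamma:Q\to P$ identify the copies, and choose $x_0$ in copy 1. Below, a "copy" is a copy's set of entities.

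**Step 1: an escape.** For (a), the basic templates force $m\ge2$. Take $\ell$ larger than the number of entities in any template. Every cell $Y$ of $Q$ misses a relation and an entire copy. Each copy is connected and adjacent to every relation. So all missed copies and missed relations lie in one component of $\Gamma-Y$, which we take as $\beta(Y)$. This satisfies (E1). It satisfies (E2) because the whole image of a template also misses a copy.

For (b), take $\ell=1$. We use the following theorem of Seymour and Thomas [18]. In a graph of treewidth greater than $w$, one can assign to every set $U$ of at most $w+1$ vertices a component $\beta_0(U)$ of the graph minus $U$, so that $U\subseteq U'$ implies $\beta_0(U')\subseteq\beta_0(U)$. Apply this to the entity graph. The set $U$ of entities in a cell $Y$ has size at most $w+1$. Let $\beta(Y)$ be the component of $\Gamma-Y$ containing $\beta_0(U)$. This satisfies (E1), and the templates are fully visible.

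In both cases $\Gamma-a$ is connected for every relation $a$. By Lemmas 5 and 6, it suffices to find $A$ with $W(G_0^A)\ne W(G_1^A)$.

**Step 2: aligned answers.** Call $\bar r$ an *answer* if $\hom_P(\bar r)>0$. Call it *aligned* if $r_j$ lies over $a_j$ for all $j$. Let $M_i$ be the number of aligned answers in $G_i$. We show that $M_0\ne M_1$.

Let $f$ witness an aligned answer. The endomorphism $g=\gamma\pi f$ fixes all relations, so it is an automorphism. Replacing $f$ by $fg^{-1}$, we may assume $\gamma\pi f=\mathrm{id}$. By connectivity, $\pi f$ is then the inclusion of $P$ as some copy $n$.

For aligned $\bar r$, let $b_n(\bar r)$ be the sum of its bits on the edges of $\Gamma$ that go from relations into copy $n$. A witness over copy $n$ is exactly a choice of bits on that copy's entity edges giving total parity $c_i(u)$ at each entity $u$. In a connected graph, edge bits with prescribed vertex parities exist exactly when those parities sum to zero. So such a witness exists exactly when $b_n(\bar r)=i\cdot1[n=1]$.

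Hence an aligned $\bar r$ fails to be an answer in $G_i$ exactly when

$$b(\bar r)=(1+i,\,1,\dots,1)\in\mathbb F_2^\ell.\tag{5}$$

The vector of each relation has even weight, and $a_1$ has an edge into every copy. Therefore $b$ ranges over exactly the even-weight vectors. The right side of (5) has even weight for exactly one value of $i$. Both graphs have equally many aligned sequences, and in exactly one of them all are answers. So $M_0\ne M_1$.

**Step 3: removing the alignment.** The answers in $G_i^A$ are the answers in $G_i$ whose entries all lie over $A$. The deletion leaves $|E_r|$ unchanged for surviving relations. By inclusion–exclusion, $\sum_A(-1)^{m-|A|}W(G_i^A)$ is the sum of $|E_{r_1}|$ over the answers whose entries lie over all $m$ relations.

If $f$ witnesses such an answer, then $g=\gamma\pi f$ permutes the relations. A positive power of $g$ fixes them and is therefore an automorphism. So $g$ is an automorphism.

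Let $\Pi$ be the group of permutations of the relations induced by automorphisms of $P$. Fix $\rho\in\Pi$. Precomposing witnesses with an automorphism that induces $\rho$ gives a bijection from the aligned answers to the answers with $r_j$ over $\rho(a_j)$ for all $j$. By Lemma 6(b),

$$\sum_A(-1)^{m-|A|}\,W(G_i^A)=M_i\sum_{\rho\in\Pi}D_{\rho(a_1)}.$$

The last sum is positive and independent of $i$. So the left sides differ for $i=0,1$, and some $A$ has $W(G_0^A)\ne W(G_1^A)$.

*Part (c).* Take $Q=P$, without passing to the core. A chordal graph has a tree decomposition into cliques. Since $P$ is not acyclic, $\Gamma$ must therefore contain a chordless cycle of length at least four or a clique contained in no fact. Let $K$ be its vertex set.

Each cell $Y$ lies in a fact, so $\Gamma[K\setminus Y]$ is nonempty and connected. The component of $\Gamma-Y$ containing it defines an escape. Again $\Gamma-a$ is connected for every relation $a$.

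For an endomorphism $g$ of $P$, let $L_i(g)$ count its *lifts*, the homomorphisms $f:P\to G_i$ with $\pi f=g$. With counting multiplicities,

$$W(G_i)=\sum_g D_{g(a_1)}\,L_i(g).$$

The lifts are the solutions of a linear system over $\mathbb F_2$. Its matrix does not depend on $i$, and it is homogeneous for $i=0$. Hence $L_0(g)\ge L_1(g)$ and $L_0(g)\ge1$.

A lift of the identity to $G_1$ would give edge bits with odd parity at exactly one vertex of $\Gamma$, which is impossible. Thus $W(G_0)>W(G_1)$, and Lemmas 5 and 6 apply. ∎

### A.5 Proof of Theorem 1

*Part 1* follows from Lemmas 1(a) and 2(a).

*Part 2.* A motif in $\mathcal F_2$ with center $v$ and leaves $x,y$ is its own core. It has the wedge decomposition $\{x,a_1,v\}$, $\{v,a_1,a_2\}$, $\{v,a_2,y\}$. So Lemma 1 covers TRIX and both versions of ULTRA.

For InGram, apply Lemma 4 with $\bar x=(a_1,a_2)$ and a prescribed class for $v$. That class determines $d_\sigma(v)$, so the class of $(r,r')$ determines the affinity. Every pair with nonzero affinity is a tuple. The class of the empty tuple thus determines the multiset of all nonzero affinities, and hence their ranks. InGram's relation states are therefore functions of classes. Lemma 2(a) gives the separating pair.

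*Part 3.* Suppose a core has $m\le k$ relations and treewidth at most $w$. If $w\ge2$, add all its relations to each bag of an optimal tree decomposition of its entity graph.

If $w=1$, the entity graph is a tree. Use one bag for each vertex and one for each edge, joined by incidence, and add all relations to each. Every bag lies within one fact together with at most $m-1$ further relations.

In both cases Lemma 1(c) applies. Necessity is Lemma 3(a,b). By Lemma 2(a), no motif model subsumes a cell model, which gives strictness and incomparability.

*Part 4.* Let $k\ge k'$ and $w\ge w'$. Every tuple of the smaller rule is a tuple of the larger one. The class of a tuple under the larger rule determines whether its entries form a cell of the smaller rule. To decide this, delete repeated entries and ask whether the result extends to a tuple listing the image of a smaller template. These templates are fully visible, so the atomic type of the extension decides whether it is such an image. By induction on (3), the smaller model's states are functions of the larger model's classes.

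Conversely, if $k<k'$, take a rainbow star with $k'$ facts. If $w<w'$, take the complete loopless directed graph on $w'+1$ entities with one relation, which is a core of treewidth $w'$. By part 3, level $(k',w')$ subsumes the resulting MOTIF model and level $(k,w)$ does not. ∎

### A.6 Proof of Theorem 2

By Lemma 2(a,b), no motif model subsumes TRIX or MATRIX$(1,1)$. It therefore suffices to prove the equivalences with $\succeq$ in place of $\succ$. Part 3 is then Lemmas 1(b) and 3(c).

**TRIX subsumes counted rainbow stars.** Form classes of elements as in A.1, now using TRIX networks. By stability under (1), the class of $v$ determines $d_\sigma(v,D)=\sum_{r\in D}d_\sigma(v,r)$ for every relation class $D$.

By stability under (2), the class of $r$ determines $\sum_{v\in C}d_\sigma(v,r)d_\sigma(v)$ for every entity class $C$. The factor $d_\sigma(v)$ is constant on $C$, and if it is zero then so is $d_\sigma(v,r)$. Hence the class of $r$ determines $\sum_{v\in C}d_\sigma(v,r)$.

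Let the center of a rainbow star have role $\sigma_i$ in its $i$-th fact. The number of homomorphisms that send $a_j$ to $r$, and each other $a_i$ into a class $D_i$, is

$$\sum_C\ \sum_{v\in C}d_{\sigma_j}(v,r)\prod_{i\ne j}d_{\sigma_i}(v,D_i).$$

The product is constant on $C$, so this number is determined by the class of $r$. By induction, all states of the motif model are functions of TRIX classes. This proves sufficiency in part 1. Sufficiency in part 2 follows as well, because a single non-loop fact only tests whether $|E_r|>0$.

For necessity, let $I$ be the incidence multigraph of $P$. It joins each fact by three edges to its head, relation and tail. A double edge counts as a cycle.

**Part 1 when $I$ has a cycle.** Let $\eta_0$ be zero on all edges of $I$. Let $\eta_1$ be the indicator of one edge on a cycle. Give $G_i$ the elements $(x,j)$, for $x$ in $P$ and $j\in\mathbb F_2$. For each fact $e=(u,a,v)$ and each $j$, give it the fact

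$$\big((u,\,j+\eta_i(e,\mathrm{head})),\ (a,\,j+\eta_i(e,\mathrm{rel})),\ (v,\,j+\eta_i(e,\mathrm{tail}))\big).$$

The facts containing $(x,j)$ in a given position project bijectively onto those containing $x$ in that position. The multiplicity (2) counts pairs of facts that meet at an entity, so these pairs also project bijectively. By induction, the TRIX state of $(x,j)$ in $H(G_0,G_1)$ equals that of $x$ in the disjoint union of $P$ and $(h,q,h')$. This supplies the bijection for Lemma 5.

Now $W(G_i)=\sum_g|E_{g(a_1)}|\,L_i(g)$, where $g$ ranges over endomorphisms of $P$ and $L_i(g)$ counts lifts. Since $I$ is connected, a lift is determined by the image of one element. So $L_1(g)\le2=L_0(g)$. A lift of the identity to $G_1$ would force $\eta_1$ to sum to zero around every cycle, so $L_1(\mathrm{id})=0$. Thus $W(G_0)>W(G_1)$, and Lemma 5 applies.

**Part 1 when $I$ is a tree.** The entities and facts already span a connected subgraph of $I$, so each relation occurs once. Thus $P$ is an oriented tree with distinct relations. If it is not a rainbow star, it has a fact $(u,a,v)$ with neither end a leaf. Removing this fact and its relation leaves two disjoint trees $P_u$ and $P_v$, each with at least one fact.

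Let $G$ consist of the facts (4), the loops $(x_1,r'',x_1)$ and $(y_1,r'',y_1)$, probes for $r$ and $r'$, and a separate fact $(h,q,h')$. By (O2), TRIX does not distinguish $(h,q,t)$ from $(h,q,t')$.

Let $\lambda(x)$ count the homomorphisms $P_u\to G$ with $u\mapsto x$, and define $\mu(y)$ likewise for $P_v$. The two probes contribute equally to the counts for $r$ and $r'$. Hence the number of homomorphisms from $P$ with $a\mapsto r$, minus the number with $a\mapsto r'$, is

$$(\lambda(x_1)-\lambda(x_2))\,(\mu(y_1)-\mu(y_2)).$$

Each ordered pair of entities in $G$ carries at most one fact, so $\lambda$ counts homomorphisms of the underlying directed graphs. Changing the image of $u$ from $x_2$ to $x_1$ is an injection between the two sets of homomorphisms. It misses the constant map to $x_1$, because $u$ has a neighbor in $P_u$ and $x_1,x_2$ are not adjacent. Thus $\lambda(x_1)>\lambda(x_2)$, and likewise $\mu(y_1)>\mu(y_2)$. The counting model therefore separates $r$ from $r'$, and then $t$ from $t'$.

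**Necessity in part 2.** Let $P$ be a core other than a single non-loop fact. If its arity is at least two, MATRIX$(1,1)$ does not subsume the motif model, by Lemma 3(a). By Lemma 1(a), neither does TRIX.

If its arity is one, $I$ has a cycle, since otherwise $P$ would be a tree in which the relation occurs once. Use the two covers above. A homomorphism $P\to G_1$ would project to an automorphism of the core, and so would yield a lift of the identity. Hence $W(G_1)=0<W(G_0)$, and Lemma 5 applies. ∎

## B Cost: Proof of Theorem 3

Let $Y$ be a cell of size $s\ge1$ in a KG $K$, and suppose each fact contains at most $j$ elements of $Y$, where $j\ge1$. Replace each element of $Y$ by $n$ clones. There are $n^s$ maps that choose one clone for each element of $Y$ and fix all other elements. Let $K_n$ contain the images of all facts under all these maps.

Each of these maps is a homomorphism, so $K_n$ has at least $n^s$ cells. Each fact has at most $n^j$ images, so $n\le|K_n|=O(n^j)$.

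*Part 1.* By Lemma 3(a), some template has at least $m$ visible relations. Let $K$ be that template and let $Y$ consist of $m$ of them. A fact contains only one relation, so $j=1$, and $K_n$ has $\Omega(|K_n|^m)$ cells. The upper bound follows from Theorem 1(3), since $|R|^{m-1}|E|\le|G|^m$.

*Part 2.* Suppose some cell of some KG is not a $\mathcal C_{1,1}$-cell. It then has size $s\ge2$ and lies in no fact, so we may take $j=s-1$. This gives $\Omega(|K_n|^{s/(s-1)})$ cells, which is superlinear.

A rule with linearly many cells therefore has exactly the cells of $\mathcal C_{1,1}$. Each visible set is a cell of its own template, so $p=3$, and the two models coincide. ∎
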